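# Spatially "Mt. Fuji" Coupled LDPC Codes Approach the Capacity of Any Given BMS Channel with Polylogarithmic Chain Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatially coupled low-density parity-check (LDPC) ensemble loses rate in inverse proportion to its chain length. "Mt. Fuji" coupling makes this loss exponentially small, but it lowers the threshold. We show that both losses can be made small together if the decoding wave crosses the mountain in one direction and the local rate depends on the position. Fix a binary-input memoryless symmetric (BMS) channel with capacity $C\in(0,1)$. For every small $\delta>0$, there is a coupled ensemble with design rate at least $C-\delta$, with $\operatorname{polylog}(1/\delta)$ positions, and with maximum degree $O(\ln^2(1/\delta))$. In the limit of large sections, flooding belief propagation reaches bit error probability $\delta$ within $\delta^{-1}\operatorname{polylog}(1/\delta)$ iterations, and the error then decreases doubly exponentially. The ensemble and the exponents of the logarithms depend on the channel.

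**Index Terms:** spatially coupled codes, rate loss, density evolution, number of iterations

## I. Introduction

Spatially coupled (SC) low-density parity-check (LDPC) ensembles achieve capacity under belief propagation (BP) on the binary erasure channel (BEC) [1] and on every binary-input memoryless symmetric (BMS) channel [2]. However, their termination costs a rate proportional to the inverse chain length. A gap $\delta$ to capacity therefore requires at least order $1/\delta$ positions. The speed of the decoding wave is also expected to be proportional to the gap [3], which suggests order $1/\delta^2$ iterations.

The spatially "Mt. Fuji" coupled (SFC) ensemble [4] was proposed to shorten the chain and reduce the number of iterations. Its sections grow by a factor $\alpha$ toward the middle, so its rate loss is exponentially small in the chain length. Nakahara and Matsushima [5] analyzed its waterfall by covariance evolution. Their results also show the price of the shape: for degrees $(3,6)$, the BEC threshold falls from $0.4785$ at $\alpha=1.05$ to $0.4571$ at $\alpha=1.2$. This leaves open whether shaping can reduce the order of the total gap to capacity.

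Modified terminations and coupling weights [6], [7] improve the constant in the rate loss. Multidimensional coupling with a bounded seed [8] has a loss inversely proportional to the number of positions. At the other extreme, Mergen proved that uncoupled ensembles achieve capacity with degrees exponential in $1/\delta$ (see [9]). Kudekar and Urbanke [9] reduced the degrees to a polynomial in $1/\delta$ for any fixed channel. They also proved that an uncoupled single-edge-type ensemble needs a variable degree of order at least $1/\delta$. Thus these constructions have either a long chain or large degrees.

In this paper, we prove that a generalized SFC-LDPC ensemble needs neither. For any fixed BMS channel with capacity in $(0,1)$, its chain length and maximum degree are both polylogarithmic in $1/\delta$. In the limit of large sections, flooding BP needs $\delta^{-1}\operatorname{polylog}(1/\delta)$ iterations, and the number of messages per bit has the same form. Up to logarithmic factors, these are the orders conjectured for general channels by Khandekar and McEliece [10]. On the BEC, order $1/\delta$ iterations are known to be necessary for uncoupled ensembles with a non-vanishing fraction of degree-two variable nodes [11].

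The closest earlier argument is the proof of [9, Theorem 3], and our outline is the same as the one used there. It consists of Poisson degrees spread over a logarithmic scale, a reference density at each scale, a correction of the check nodes, and a potential function for the rate. We turn the scale into a position and omit the edges that a traveling wave does not use. We also prove the stability, smoothness and speed estimates that this wave needs. No theorem of [9] is assumed.

## II. Preliminary

A message with log-likelihood ratio $\pm2z$ has reliability $u=\tanh z\in[0,1]$. A *density* is a probability measure on $[0,1]$, and we identify a BMS channel $W$ with its density. Test functions are even, and we write them in either $u$ or $z$. Let $\Delta_u$ denote a point mass and $|\nu|$ the total signed mass of $\nu$. The variable and check node operations are
$$
\langle \mathsf x\circledast\mathsf y,f\rangle=\iint\sum_\pm\frac{1\pm uu'}2f(z\pm z')\,d\mathsf x\,d\mathsf y,\qquad
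\langle \mathsf x\boxtimes\mathsf y,f\rangle=\iint f(uu')\,d\mathsf x\,d\mathsf y. \tag{1}
$$
With $\gamma_k=1/(2k(2k-1)\ln2)$, put
$$
m_k(\nu)=\int u^{2k}d\nu,\qquad d_k(\mu)=\int(1-u^{2k})\,d\mu,\qquad E(\mu,\nu)=\sum_{k\ge1}\gamma_kd_k(\mu)m_k(\nu).
$$
The entropy is $H(\mathsf x)=\sum_k\gamma_kd_k(\mathsf x)$, and the Bhattacharyya parameter is $B(\mathsf x)=\int\sqrt{1-u^2}\,d\mathsf x$. We use the following standard facts [12, Ch. 4], [13]:
$$
H(\mathsf x\circledast\mathsf y)=H(\mathsf x)-E(\mathsf x,\mathsf y),\qquad H(\mathsf x\boxtimes\mathsf y)=H(\mathsf y)+E(\mathsf x,\mathsf y). \tag{2}
$$
The parameter $B$ is multiplicative under $\circledast$ and subadditive under $\boxtimes$. Degradation is the order induced by even convex functions of $u$, and both operations preserve it.

Let $e^{\circledast\nu}$ and $e^{\boxtimes\mu}$ denote the densities obtained by combining a Poisson collection of messages with intensity $\nu$ or $\mu$. Then
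$$
e^{-m_1(\nu)}\le B(e^{\circledast\nu})\le e^{-m_1(\nu)/2},\qquad m_k(e^{\boxtimes\mu})=e^{-d_k(\mu)},\qquad d_k\le kB\quad(k\geq 1). \tag{3}
$$
We write $\nu\preceq\nu'$ if $\langle\nu,f\rangle\le\langle\nu',f\rangle$ for every even convex $f$ with $f(0)=0$. In that case $e^{\circledast\nu'}$ is at least as good as $e^{\circledast\nu}$. Intensities entering a check node are compared in the same way with the normalization $f(1)=0$. Additional mass makes such an intensity worse.

Fix $W$ with capacity $C\in(0,1)$. Let $\delta$ be sufficiently small, and put
$$
\lambda=\ln\frac1\delta,\quad A=K_0\lambda,\quad w=\ln A,\quad \Lambda=\lceil\lambda^{K_1}\rceil,\quad X=2\lambda\Lambda^3,\quad \rho(x)=\frac1{\cosh(x/\Lambda^3)}.
$$
We use three conventions.

- The constants in $O(\cdot)$, and the positive constants denoted by $c$, depend only on $W$.
- The notation $f\lesssim g$ means $f\le\lambda^{O(1)}g$, with an exponent independent of $K_0$ and $K_1$. The symbol $\eta$ denotes any positive quantity with $\eta\lesssim1/\Lambda$. We choose $K_1$ so that $\eta$ is smaller than each of the finitely many powers of $1/\lambda$ that we need.
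- A quantity is *negligible* if its size is at most $\delta^{cK_0-O(1)}$. We choose $K_0$ so that all negligible quantities below are at most $\delta^3$.

Let $u_0=\tanh\lambda$ if $W$ is not a BEC, and let $u_0=1$ if it is. Put
$$
\mathsf c=W\boxtimes\Delta_{u_0},\qquad H_0=H(\mathsf c)=1-C+o(\delta),\qquad I_0=1-H(\Delta_{u_0})=1-o(\delta).
$$
The decoder is ordinary BP and does not use the cap $u_0$.

### A. Generalized spatially "Mt. Fuji" coupled LDPC ensemble

The positions are integer multiples of $1/\Lambda$. For $M\in\mathbb N$ and a function $r:\mathbb R\to[-1/\Lambda,1/\Lambda]$, we construct a random Tanner graph in five steps.

1. **Place variable nodes.** Each position $|x|\le X$ receives $\lceil M\rho(x)\rceil$ variable nodes.
2. **Place check nodes.** Each position $|y|\le X+2\lambda^2$ receives $\lceil M(1+\delta)H_0(1+r(y))\rho(y)\rceil$ check nodes.
3. **Draw the main edges.** A variable node at $x$ and a check node at $y\le x+2w$ are joined with probability $e^{y-x}/(\Lambda M\rho(y))$, independently for all pairs.
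4. **Draw the additional edges.** Each variable node at $x$ is joined to three distinct, uniformly chosen check nodes at $x+\lceil3w\rceil$.
5. **Limit the degrees.** Variable nodes of degree above $8A^2$ are shortened. Check nodes of degree above $8A^2$ are split into check nodes of degree at most $8A^2$.

**Theorem 1.** Let $W$ be a BMS channel with capacity $C\in(0,1)$. There are constants $K_0,K_1,K$, depending only on $W$, such that for every sufficiently small $\delta$, some choice of $r$ gives the following properties.

1. There are at most $\lambda^K$ positions, and every degree is at most $K\lambda^2$.
2. The design rate is at least $C-\delta$ with probability tending to one as $M\to\infty$.
3. For each integer $i\ge0$, the ensemble average bit error probability on $W$ after $\lceil\lambda^K/\delta\rceil+i$ flooding BP iterations satisfies $\limsup_{M\to\infty}P_b\le\delta^{2^i}$.

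**Remark 1.** Far from the summit, the sections grow geometrically with $\alpha\approx e^{\Lambda^{-4}}$, as in [4]. Here, however, the summit is rounded and the coupling is asymmetric. A single wave starts at the left foot, crosses the summit, and ends at the right foot.

### B. Probabilistic properties of the ensemble

**Lemma 1.** As $M\to\infty$, density evolution on the graph of Steps 1–4 has the following properties.

1. Let $\mathsf Y_y$ be the density sent on a main edge from position $y$. The messages reaching a variable node at $x$ on its main edges have intensity
$$
\mathsf n_x=\frac{(1+\delta)H_0}{\Lambda}\sum_{y\le x+2w}(1+r(y))e^{y-x}\,\mathsf Y_y.
$$
Every message leaving this node is at least as good as $\mathsf c\circledast e^{\circledast\mathsf n_x}$.
2. Let $\mathsf X_x$ be the density sent on a main edge from position $x$. The messages reaching a check node at $y$ have intensity
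$$
\frac1\Lambda\sum_{x\ge y-2w}e^{y-x}\frac{\rho(x)}{\rho(y)}\mathsf X_x,
$$
plus a term of mass $O(1)$ from position $y-\lceil3w\rceil$.
3. All mean degrees are at most $4A^2$. Step 5 does not degrade any message, and it changes the design rate by $o(\delta)$ with probability tending to one.

*Proof.* A neighborhood of fixed depth converges to a multitype tree. All offspring numbers are independent Poisson variables, apart from the three additional edges of each variable node. This gives 1), 2) and the mean degrees.

On a tree, shortening makes an input perfect, and splitting removes inputs from a check node. Both operations can only improve messages. By the Poisson tail bound and the law of large numbers, they change the numbers of nodes by a fraction at most $e^{-cA^2}$. ∎

## III. Decoding Wave of the Generalized SFC-LDPC Ensemble

Suppose that the wave is at position $t$ and that $\mathsf n_x=e^{t-x}\nu$ near the wave. We call $\nu$ its *shape*. Put
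$$
\mathsf x_a=\mathsf c\circledast e^{\circledast a\nu},\qquad \mathsf y_b=\Delta_{u_0}\boxtimes e^{\boxtimes b\mu},\qquad b(t,\xi)=\frac{e^\xi\rho(t)}{\rho(t+\xi)}.
$$
Without the margin $1+\delta$, the continuous counterpart of Lemma 1 is $T_t=\mathcal C_t\mathcal V_t$, where
$$
\mathcal V_t\nu=\int_{-\infty}^we^\xi\frac{\rho(t-\xi)}{\rho(t)}\,\mathsf x_{e^\xi}\,d\xi,\qquad
\mathcal C_t\mu=H_0\int_{-\infty}^we^\xi(1+r(t+\xi))\,\mathsf y_{b(t,\xi)}\,d\xi. \tag{4}
$$
Section V compares these maps with the actual ensemble. For a flat chain with $r=0$, they reduce to
$$
\mathcal V\nu=\int_0^A\mathsf x_a\,da,\qquad \mathcal C\mu=H_0\int_0^A\mathsf y_b\,db,\qquad T=\mathcal C\mathcal V.
$$
By (2),
$$
\partial_aH(\mathsf x_a)=-E(\mathsf x_a,\nu),\qquad \partial_bH(\mathsf y_b)=E(\mu,\mathsf y_b). \tag{5}
$$

We measure slow variation in $t$ by the submultiplicative norm
$$
[\![f]\!]=\sum_{n=0}^{J}\frac{\Lambda^{2n}}{n!}\sup_t|f^{(n)}(t)|,\qquad J=\lceil\lambda\rceil.
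$$
Cauchy's estimates for $\tanh$ give $[\![\rho'/\rho]\!]=O(\Lambda^{-3})$. Hence
$$
\big[\!\big[(\rho(\cdot+\xi)/\rho)^{\pm1}-1\big]\!\big]\le e^{O(|\xi|\Lambda^{-3})}-1. \tag{6}
$$
In this section, $r$ is any smooth function with $[\![r]\!]\le1/\Lambda$. All estimates are uniform in $r$ and $t$. Let $D\lesssim1$ be the integer chosen in Appendix B. Let $\operatorname{dist}(\nu,\nu')$ be Thompson's distance, that is, the least $s$ with $e^{-s}\nu'\preceq\nu\preceq e^s\nu'$.

**Lemma 2.** There is a measure $\nu_*$ on $[0,u_0]$ with $m_1(\nu_*)=1$ and $T\nu_*=\kappa\nu_*$ for a scalar $\kappa=1+O(\delta)$. For $0\le j\le D+1$, the measures $\nu_j=T_t^j\nu_*$ satisfy the following.

1. $|\nu_j|\le4A$, $\nu_j(\{u_0\})\ge c/A$, and $c\le d_1(\mathcal V_t\nu_j)\le O(1)$.
2. $\operatorname{dist}(\nu_j,\nu_*)\le\eta$.
3. $T_t'(\nu_j)\nu_j\preceq(1+\eta)T_t\nu_j$, where $T_t'$ is the derivative with respect to the shape.
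4. $-\nu_j\preceq\partial_t\nu_j\preceq\nu_j$.

From now on, put $\nu(t)=T_t^D\nu_*$ and $\mu(t)=\mathcal V_t\nu(t)$. Define the *force* on the wave by
$$
F(t)=E\big(\mu(t),\,T_t\nu(t)-\nu(t)\big).
$$
We write $\nu\approx\nu'$ if $\langle\nu-\nu',f\rangle$ is negligible, uniformly over 1-Lipschitz functions $f(u)$ with $f(0)=0$. The next lemma reduces the fixed point equation for the shape to one scalar equation.

**Lemma 3.** If $F(t)$ is negligible, then $T_t\nu(t)\approx\nu(t)$.

The last lemma says that the wave inherits the slow variation of the chain. Evaluate $\mathsf x_a$ and $\mathsf y_b$ at $\nu(t)$ and $\mu(t)$, and put
$$
k_v(t,\xi)=-H_0^{-1}\partial_\xi H(\mathsf x_{e^\xi}),\qquad k_c(t,\xi)=\partial_\xi H(\mathsf y_{b(t,\xi)}).
$$

**Lemma 4.** For $\xi\le w$, we have $[\![k_v(\cdot,\xi)]\!]+[\![k_c(\cdot,\xi)]\!]\lesssim e^{\xi/2}$.

Lemmas 2, 3 and 4 are proved in Appendices A, B and C, respectively.

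## IV. Code Construction

### A. Choice of the local rate

**Lemma 5.** There is a smooth $r$ with $[\![r]\!]\le1/\Lambda$ such that $T_t\nu(t)\approx\nu(t)$ for every $t\in\mathbb R$.

*Proof.* Put
$$
q_v=\frac{\rho(t-\xi)}{\rho(t)},\qquad q_c=\frac{\rho(t+\xi)}{\rho(t)}\cdot\frac{1+r(t+\xi)}{1-(\rho'/\rho)(t+\xi)}.
$$
By (4) and (5), $F/H_0=\int_{-\infty}^w(q_ck_c-q_vk_v)\,d\xi$. By (3) and Lemma 2, the integrals of $k_v$ and $k_c$ are $1$ and $I_0$, up to negligible errors. Thus $F/H_0$ differs negligibly from $r+\Psi_r$, where
$$
\Psi_r(t)=(I_0-1)(1+r(t))+\int_{-\infty}^w\big[(q_c-1-r(t))k_c-(q_v-1)k_v\big]d\xi.
$$
Since $[\![r(\cdot+\xi)-r]\!]\le|\xi|[\![r']\!]$, Lemma 4 and (6) give
$$
[\![\Psi_r]\!]\lesssim\Lambda^{-3}+[\![r']\!]. \tag{7}
$$

We use two classical inequalities for bounded smooth functions. If the Fourier spectrum of $f$ lies in $[-s,s]$, then $\sup|f'|\le s\sup|f|$ (Bernstein). If it avoids $(-s,s)$, then $\sup|f|\le\frac{\pi}{2s}\sup|f'|$ (Bohr).

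Let $\mathcal R$ be the set of real functions with $[\![r]\!]\le1/\Lambda$ and spectrum in $[-1/\Lambda,1/\Lambda]$. It is convex, and it is compact under locally uniform convergence. On $\mathcal R$, Bernstein's inequality and (7) give $[\![\Psi_r]\!]\lesssim\Lambda^{-2}$.

Take a real even kernel $\Theta$ with $\int|\Theta|=O(1)$ whose Fourier transform is supported in $[-1/\Lambda,1/\Lambda]$ and equals one on the middle half of this interval. The map $r\mapsto-\Theta*\Psi_r$ sends $\mathcal R$ into itself. It is continuous by dominated convergence, because $\Psi_r$ involves only finitely many applications of (4). The Schauder–Tychonoff theorem gives a fixed point $r$.

For this $r$, the spectrum of $r+\Psi_r=\Psi_r-\Theta*\Psi_r$ avoids $(-1/(2\Lambda),1/(2\Lambda))$. Applying Bohr's inequality $J$ times, we obtain
$$
\sup|r+\Psi_r|\le O(1)\,(\pi\Lambda)^JJ!\,\Lambda^{-2J}\le\lambda^{-\lambda}.
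$$
This is negligible, so Lemma 3 applies. ∎

### B. Design rate

We use the function $r$ of Lemma 5 in the rest of the main text.

**Lemma 6.** $\int_{\mathbb R}(1+r)\rho=(1+o(\delta))\int_{\mathbb R}\rho$.

*Proof.* Consider the following version of the potential function of [13]:
$$
U(t)=\int_{\mathbb R}\rho(x)H(\mathsf x_{e^{t-x}})\,dx+H_0\int_{\mathbb R}\rho(y)(1+r(y))\big(1-H(\mathsf y_{b(t,y-t)})\big)dy+\rho(t)E(\mu(t),\nu(t)).
$$
By dominated convergence,
$$
U(-\infty)=H_0\int\rho,\qquad U(+\infty)=H_0I_0\int(1+r)\rho.
$$
Let $\mathcal V_t^\infty$ and $\mathcal C_t^\infty$ denote (4) with $w$ replaced by $\infty$. Writing dots for $t$-derivatives, we obtain from (2)
$$
\frac{U'(t)}{\rho(t)}=E\big(\mu-\mathcal V_t^\infty\nu,\ \nu+\dot\nu\big)+E\big(\dot\mu+(\rho'/\rho-1)\mu,\ \nu-\mathcal C_t^\infty\mu\big).
$$
Lemma 2(4) and the monotonicity of $\mathcal V_t$ give $|m_k(\dot\nu)|\le m_k(\nu)\lesssim u_0^{2k}$ and $|d_k(\dot\mu)|\lesssim1$. By (3), $d_k(\mu-\mathcal V_t^\infty\nu)$ is at most $k$ times a negligible quantity in absolute value. By (3) and Lemma 5, $m_k(\nu-\mathcal C_t^\infty\mu)$ is at most $ku_0^{2k}$ times a negligible quantity in absolute value.

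If $W$ is not a BEC, then $\sum_k\gamma_kku_0^{2k}\lesssim1$. If it is a BEC, none of the moments depends on $k$. In either case $U'/\rho$ is negligible. Integration over $t$ proves the lemma. ∎

We will twice use the Euler–Maclaurin bound
$$
\Big\|\frac1\Lambda\sum_{\xi\in\xi_0+\mathbb Z/\Lambda}f(\xi)-\int f\Big\|\le\Lambda^{-J}\int\|f^{(J)}\|. \tag{8}
$$
It holds for scalar or measure-valued $C^J$ functions whose derivatives of order at most $J$ are integrable. For measures, the norm is total variation.

Apply (8) to $\rho$ and $(1+r)\rho$. The region $|x|>X$ carries a fraction $O(\delta^2)$ of $\int\rho$. By Lemmas 1 and 6, the design rate is therefore
$$
1-(1+\delta)H_0+o(\delta)=C-(1-C)\delta+o(\delta)>C-\delta.
$$
This proves part 2) of Theorem 1. Part 1) follows from the definition of the ensemble.

## V. Decoding Error Probability and Number of Iterations

We say that density evolution *has reached* $t$ if every variable position $x$ satisfies
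$$
\mathsf n_x\succeq e^{t-x}\nu(t)\quad(x\ge t-w),\qquad B(e^{\circledast\mathsf n_x})\le e^{-A/3}\quad(x<t-w).
$$
We call the positions $x<t-w$ *decoded*.

**Lemma 7.** Let $-X-\lambda^2\le t\le X+2w$. If density evolution has reached $t$, then it reaches $t+\delta/4$ in one more iteration. For $t=-X-\lambda^2$, the conclusion holds without the hypothesis.

*Proof.* Consider a check position $y\le t+w$, and let $\hat\mu$ be the Riemann sum for $\mathcal V_t\nu(t)$ over all grid points $x=t-\xi\ge t-w$. Including absent or nonadjacent positions only makes the input of a check node worse. By Lemma 1, its input intensity is thus at least as good as
$$
b(t,y-t)\hat\mu+\mu_y^{\rm dec},
$$
where $\mu_y^{\rm dec}$ comes from decoded positions. This last term includes all additional edges of the check node. It has mass $O(A^2)$, so $d_1(\mu_y^{\rm dec})$ is negligible.

Every position $x\ge t-w$ is adjacent to all check positions $y\le t+w$. Discarding its other inputs, we obtain
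$$
\mathsf n_x^{\rm new}\succeq(1+\delta)e^{t-x}\hat\nu,\qquad
\hat\nu=\frac{H_0}\Lambda\sum_{y\le t+w}e^{y-t}(1+r(y))\,e^{\boxtimes(b(t,y-t)\hat\mu+\mu_y^{\rm dec})}. \tag{9}
$$

Let $\bar\nu$ denote $\mathcal C_t\mu(t)$ without the factor $\Delta_{u_0}$. We show that $\hat\nu\approx\bar\nu$. Take a cutoff $0\le\chi\le1$ which equals one for $\xi\le w-1$ and zero for $\xi\ge w$, with $|\chi^{(n)}|\le O(J)^n$ for $n\le J$. Split each integrand of (4), with $\Delta_{u_0}$ omitted, into its $\chi$ part and its $1-\chi$ part.

- The $J$th $\xi$-derivative of a $\chi$ part has total variation at most $\lambda^{O(J)}e^{\xi/2}$. By (8), its sum and its integral differ negligibly.
- The $1-\chi$ part of $\mathcal V_t$ has negligible $d_1$, in both the sum and the integral. Adding an intensity $\mu'$ at a check node changes the output reliability by at most $d_1(\mu')$ in expectation. Hence these parts, and $\mu_y^{\rm dec}$, have negligible effect.
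- The $1-\chi$ part of $\mathcal C_t$ has negligible first moment, by (3) and $d_{1/2}\ge d_1/2$.
- The absent check positions lie below $t-\lambda^2$ and have negligible mass.

This proves $\hat\nu\approx\bar\nu$.

Suppose that $W$ is not a BEC, and put $f_s(u)=(|u|-s)_+$. The measure $\bar\nu$ has an atom of mass at least $c/A$ at $1$, coming from empty Poisson collections. The factor $\Delta_{u_0}$ moves this atom to $u_0$. For $0\le s\le u_0$, we therefore have
$$
\langle\bar\nu,f_s\rangle\ge\langle T_t\nu(t),f_s\rangle+c(1-u_0)/A.
$$
The last term has order $\delta^2/A$, so it absorbs the errors in $\hat\nu\approx\bar\nu$ and in Lemma 5. For $s\ge u_0$, we have $\langle\nu(t),f_s\rangle=0$. Since the functions $f_s$ generate the order, $\hat\nu\succeq\nu(t)$.

For a BEC, only the atoms at $1$ matter, and those of $\hat\nu$ and $\nu(t)$ differ negligibly. Thus $\hat\nu\succeq(1-\delta/4)\nu(t)$ in both cases.

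Lemma 2(4) gives $\nu(t+\delta/4)\preceq e^{\delta/4}\nu(t)$. Since $(1+\delta)(1-\delta/4)\ge e^{\delta/2}$, (9) yields
$$
\mathsf n_x^{\rm new}\succeq e^{t+\delta/4-x}\nu(t+\delta/4)\qquad(x\ge t-w).
$$
At a newly decoded position, the coefficient is at least $A$, and (3) gives the required bound on $B$. Previously decoded positions keep their bound, because density evolution is monotone.

Finally, let $t=-X-\lambda^2$. No position is decoded, and the existing variable positions contribute negligible mass to $\hat\mu$. The same argument then applies whatever their messages are. ∎

By Lemma 7, all positions are decoded after $O(X/\delta)\le\lambda^K/\delta$ iterations. Let $B_i$ be the largest Bhattacharyya parameter of a variable-to-check density $i$ iterations later. Then $B_0\le e^{-A/3}$.

Each check-to-variable density has parameter at most $4A^2B_i$. Each outgoing variable message combines at least two messages from additional edges. Hence $B_{i+1}\le(4A^2B_i)^2$, and
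$$
16A^4B_i\le(16A^4e^{-A/3})^{2^i}\le\delta^{2^i}.
$$
The bit error probability is at most $B_i$. Step 5 degrades no message and removes only a fraction $o(\delta)$ of the variable nodes. This completes the proof of Theorem 1. ∎

## VI. Conclusion

For a fixed BMS channel, a rounded Mt. Fuji profile with a position-dependent rate makes the total gap to capacity decrease as a stretched exponential of the number of positions. At gap $\delta$, the degrees are $O(\ln^2(1/\delta))$, and flooding BP needs $\delta^{-1}\operatorname{polylog}(1/\delta)$ iterations.

The result concerns the bit error probability as $M\to\infty$, and it gives no bound on the required $M$. The function $r$ comes from a fixed point theorem, and the exponents are not optimized. A finite-length analysis in the manner of [5] remains to be done.

## Appendix A

We prove Lemma 2. Suppose that $m_1(\nu)\in[1/2,2]$.

If $W$ is not a BEC, then $\mathsf c$ has mass at least $c$ on a fixed compact interval of values $z\in(0,\infty)$. By (3), $m_1(e^{\circledast a\nu})\le4a$. Hence there are a fixed $a_0>0$ and a slightly larger compact interval $\mathcal I\subset(0,\infty)$ such that
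$$
\mathsf x_a(z\in\mathcal I)\ge c\qquad(a\le a_0). \tag{10}
$$
For a BEC, the same holds with $\mathcal I=\{0\}$. Together with (3), this shows that $d_1(\mathcal V\nu)$ and $d_1(\mathcal V_t\nu)$ lie between positive constants.

If $m_1(\nu)=1$, then $d_1(\mathcal V\nu)\le2$, so $m_1(T\nu)\ge H_0/4$. Also $|T\nu|=H_0A$. Thus $\nu\mapsto T\nu/m_1(T\nu)$ is a weakly continuous map of the compact convex set
$$
\{\nu\ge0\text{ on }[0,u_0]:\ m_1(\nu)=1,\ |\nu|\le4A\}
$$
into itself. Let $\nu_*$ be a fixed point, and put $\mu_*=\mathcal V\nu_*$. By (5), $E(\mu_*,\nu_*)=H_0$ and $E(\mu_*,T\nu_*)=H_0I_0$, up to negligible errors. Therefore $\kappa=1+O(\delta)$.

Empty Poisson collections give every output of $T$ or $T_t$ an atom of mass at least $c/A$ at $u_0$. If $\nu$ is such an output and $\zeta$ is a signed measure on $[0,u_0]$ of total variation at most $\epsilon$, then
$$
\pm\zeta\preceq\epsilon\Delta_{u_0}\preceq O(A\epsilon)\nu. \tag{11}
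$$

For $s\ge1$, the intensity $\mathcal V(s\nu)=s^{-1}\int_0^{sA}\mathsf x_a\,da$ is worse than $s^{-1}\mathcal V\nu$. Moreover, $\mathcal C(\mu/s)=sH_0\int_0^{A/s}\mathsf y_b\,db\preceq s\,\mathcal C\mu$. Thus $T(s\nu)\preceq sT\nu$. Since $T$ is monotone, it does not increase $\operatorname{dist}$. Differentiation at $s=1$ gives $T'(\nu)\nu\preceq T\nu$.

Differentiating (4), we find
$$
T_t'(\nu)\zeta=\omega\boxtimes(\sigma\circledast\zeta^\circ),\qquad\zeta^\circ=\zeta-|\zeta|\Delta_0. \tag{12}
$$
Here $\sigma$ and $\omega$ are the two integrals in (4) with the additional factors $e^\xi$ and $b(t,\xi)$, respectively. They are positive measures of mass $\lesssim1$. In particular, $T_t'(\nu)$ preserves $\preceq$.

The Poisson maps are 2-Lipschitz in total variation. By (6), for $|\nu|\le4A$, the measures $\mathcal V_t\nu$, $T_t\nu$, $\sigma$ and $\omega$ are within total variation $\eta$ of their flat-chain counterparts. Likewise, $(\partial_tT_t)\nu$ has total variation at most $\eta$.

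By (11), each application of $T_t$ adds at most $\eta$ to the distance from $\nu_*$. Since $D\lesssim1$, this proves 2), and 1) follows. Part 3) follows from $T'(\nu)\nu\preceq T\nu$ and (11). Finally, $\pm\partial_t\nu_j\preceq s\nu_j$ implies $\pm\partial_t\nu_{j+1}\preceq((1+\eta)s+\eta)\nu_{j+1}$. Starting from $s=0$, we obtain 4). ∎

## Appendix B

We prove Lemma 3. For a BEC, $F=d_1(\mu(t))\,m_1(T_t\nu(t)-\nu(t))$, so the lemma is immediate with $D=1$. Assume now that $W$ is not a BEC. We normalize the linearized evolution to a Markov kernel. We then combine the weighted-norm argument of Hairer and Mattingly [14] with a derivative estimate of Doeblin–Fortet type.

*1) The kernel.* Represent a test function $f$ by $g=(1-u^2)f''(u)$. Let $\bar\sigma$ be the symmetrization of $\sigma$ on the $z$-axis. Differentiating (1) twice shows that the adjoint of (12) acts on $g$, for $|z|\le\lambda$, by
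$$
\mathcal Kg(z)=\iint\Omega_1\Omega_2\,g(h)\,\bar\sigma(ds)\,\omega(dv), \tag{13}
$$
where
$$
\tanh h=v\tanh(z+s),\qquad\Omega_1=\frac{\cosh z}{\cosh s\,\cosh(z+s)},\qquad\Omega_2=\frac{v^2\cosh^2h}{\cosh^2(z+s)}.
$$
We have $|\partial_zh|\le v$ and $\Omega_2\le1$. The logarithmic $z$-derivatives of both weights are $O(1)$. With $V=\cosh z$, the average of $\Omega_1$ over $\pm s$ is $V^2/(V^2+\sinh^2s)\le1$. Thus the check and variable halves of (13) both have norm $\lesssim1$ on $C^1$.

For a sequence $(a_k)$, put $[a_k]=(1-u^2)\sum_ka_ku^{2k-2}$. Its $C^1$ norm in $z$ is $O(\sup_k|a_k|)$. Define
$$
g_*=[d_k(\mu_*)],\qquad\hat g_*=[m_k(\nu_*)].
$$
Then $c\le g_*\le A$. The function $\hat g_*$ is at most one and is nonincreasing in $|z|$. It is at least $c/A$ for $|z|\le\lambda$, because of the atom at $u_0$.

Let $|\nu|\le 4A$ and $\operatorname{dist}(\nu,\nu_*)\le\eta$. Consider first the flat chain, with $\mu=\mathcal V\nu$. Integration by parts gives
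$$
d_k(\mu)m_k(\omega)=m_k(T\nu)-H_0A\,m_k(\mathsf y_A),\qquad\sigma\circledast\nu^\circ=A\mathsf x_A-\mu.
$$
The first identity says that the check half sends $[d_k(\mu)]$ to $[m_k(T\nu)]$, up to a negligible error. The second identity and (2) give
$$
-E(\sigma\circledast\zeta^\circ,\nu)=H(\sigma\circledast\zeta^\circ\circledast\nu^\circ)=E(\mu-A\mathsf x_A,\zeta).
$$
So the variable half sends $[m_k(\nu)]$ to $[d_k(\mu)-Ad_k(\mathsf x_A)]$. By (3), the last term is negligible in $C^1[-\lambda,\lambda]$.

Uniformly in $k$, the numbers $m_k(\nu)$ and $m_k(T\nu)$ are within $\eta$ of $m_k(\nu_*)$, and $d_k(\mu)$ is within $\eta$ of $d_k(\mu_*)$. Passing from $T$ to $T_t$ changes $\sigma$ and $\omega$ by at most $\eta$ in total variation. Consequently, the check half sends $g_*$ to $\hat g_*+O(\eta)$, and
$$
\mathcal Kg_*/g_*=1+O(\eta)\quad\text{in }C^1[-\lambda,\lambda]. \tag{14}
$$
Define the Markov kernel $P\varphi=\mathcal K(g_*\varphi)/\mathcal Kg_*$.

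*2) Drift.* Since $\cosh h\le\cosh(z+s)$,
$$
\mathcal Kg_*\cdot(PV-V)\le\int\Omega_1\,\hat g_*(z+s)\big(\cosh(z+s)-V\big)\bar\sigma(ds)+\eta V.
$$
The functions $\hat g_*$ and $\cosh$ are oppositely ordered. By Chebyshev's sum inequality, the average of the integrand over $\pm s$ is at most
$$
\operatorname{avg}_\pm(\Omega_1\hat g_*)\cdot V\Big(1-\frac1{\cosh s}\Big)\Big(\frac{1+\cosh s}{V^2}-1\Big).
$$
This is nonpositive if $1+\cosh s\le V^2$. Otherwise, the averaged integrand is directly bounded by $V/\cosh s\le2$. For $s\in\mathcal I$ and $V$ above a fixed constant, the displayed bound is at most $-cV/A$. Since $\sigma(\mathcal I)\ge c$ by (10), we obtain
$$
PV\le(1-\beta)V+R_0,\qquad 1\le\beta^{-1},R_0\lesssim1. \tag{15}
$$

*3) Return to the origin.* Put $\mathcal S=\{z:V\le16R_0/\beta\}$. For $\epsilon\le1/2$ with $1/\epsilon\lesssim1$, we claim that
$$
P_z(v\le\epsilon)\gtrsim\epsilon^{O(1)}\qquad(z\in\mathcal S). \tag{16}
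$$
For $s\in\mathcal I$, we have $\Omega_1\Omega_2\ge cv^2/V^2$. It therefore suffices to show that $\int_{v\le\epsilon}v^2d\omega\ge\epsilon^{O(1)}$.

By (10) and $d_1(\mathcal V_t\nu)=O(1)$, the mass of $\mathcal V_t\nu$ on $\mathcal I$ lies between positive constants. For $b\in[n,2n]$, the Poisson collection has exactly $n$ points in $\mathcal I$ with probability $e^{-O(n)}$. The product of their reliabilities lies between $e^{-O(n)}$ and $e^{-cn}$. The product of the other reliabilities is independent of them and has second moment at least $e^{-O(n)}$. Taking $n=O(\ln(1/\epsilon))$ large enough, which is $o(A)$, proves (16).

The estimates (14)–(16) also hold when $\mathcal K$ is an average of kernels of the form (13).

*4) Contraction.* For $0<p\le\beta$, put $V_p=1+pV/(2R_0)$. By (15),
$$
PV_p-p\le(1-p/2)V_p\ \text{ on }\mathcal S,\qquad PV_p+3p\le(1-p/2)V_p\ \text{ off }\mathcal S. \tag{17}
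$$
Using (16), choose $p_1\le\beta$ with $P_z(v\le1/2)\ge2p_1$ on $\mathcal S$. For an $\epsilon$ specified below, choose $p_0\le p_1$ with $P_z(v\le\epsilon)\ge p_0$ on $\mathcal S$. Put
$$
N_0(\varphi)=\sup|\varphi|/V_{p_0},\qquad N_1(\varphi)=\sup|\partial_z\varphi|/V_{p_1},\qquad\tilde\varphi=P\varphi-p_0\varphi(0).
$$
Differentiating $P\varphi$, and using $|\partial_zh|\le v$ and (17), we get
$$
N_1(\tilde\varphi)\le(1-p_1/2)N_1(\varphi)+R_1N_0(\varphi),
$$
where $1\le R_1\lesssim1$ does not depend on $\epsilon$.

On $\mathcal S$, separate a part of mass $p_0$ from the event $v\le\epsilon$. On this part, $|h|\le2\epsilon$ and $|\varphi(h)-\varphi(0)|\le4\epsilon N_1(\varphi)$. Off $\mathcal S$, use $|\varphi(0)|\le2N_0(\varphi)$. Then (17) gives
$$
N_0(\tilde\varphi)\le(1-p_0/2)N_0(\varphi)+4p_0\epsilon N_1(\varphi).
$$
Choose $\epsilon=p_1/(64R_1)$, $N=N_0+\frac{p_0}{4R_1}N_1$, and $p=p_0/4$. We conclude that
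$$
N(\tilde\varphi)\le(1-p)N(\varphi),\qquad 1/p\lesssim1. \tag{18}
$$
The exponent in this bound on $1/p$ does not depend on $D$. We fix $D=\lceil\lambda^2/p\rceil$.

*5) The increments.* Put $\zeta_j=\nu_{j+1}-\nu_j$. Write $\zeta_j(\varphi)=\langle\zeta_j,f\rangle$, where $f$ is even, $f(0)=0$, and $(1-u^2)f''=g_*\varphi$. Averaging (12) over the segment from $\nu_j$ to $\nu_{j+1}$ gives
$$
\zeta_{j+1}(\varphi)=\zeta_j\big((\mathcal Kg_*/g_*)P\varphi\big).
$$
Let $e_j=|\zeta_j(1)|$ and $n_j=\sup_{N(\varphi)\le1}|\zeta_j(\varphi)|$. By (14) and (18),
$$
n_{j+1}\le(1-p+\eta)n_j+2e_j,\qquad e_{j+1}\ge e_j-\eta n_j.
$$
Therefore
$$
n_{j+1}-\tfrac8pe_{j+1}\le(1-p/4)\big(n_j-\tfrac8pe_j\big).
$$
Since $n_0\le\delta^{-O(1)}$, we have $n_D\le8e_D/p$ up to a negligible error. Moreover,
$$
F(t)\ln2=\zeta_D\big([d_k(\mu(t))]/g_*\big)=\zeta_D(1)+O(\eta n_D).
$$
Thus $n_D$ is negligible whenever $F(t)$ is.

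It follows that $|\langle\zeta_D,f\rangle|\lesssim n_D\|f\|_{C^3}$ for even $f(u)$ with $f(0)=0$. Smoothing a 1-Lipschitz function at scale $s$ gives the bound $\lesssim s+n_Ds^{-2}$. The choice $s=n_D^{1/3}$ proves the lemma. ∎

## Appendix C

We prove Lemma 4. Assume first that $W$ is not a BEC. All measures under consideration are $C^J$ functions of $t$ in total variation. We bound their derivatives in weaker norms, in order to avoid growth exponential in $D$.

Put $\tau=1/(D\lambda^3)$. For $0\le n\le J$, define
$$
\|\zeta\|_n=\sup\big\{|\langle\zeta,f\rangle|:\ f\text{ even},\ |\partial_z^if|\le\tau^{-i}\text{ for }0\le i\le2n\big\}.
$$
The test functions are defined on $[-\lambda,\lambda]$ for shapes and on $\mathbb R$ otherwise. The norm $\|\cdot\|_0$ is total variation.

*1) Products.* Suppose that $h$ has first partial derivatives bounded by one and partial derivatives of order $i\ge 2$ bounded by $O(1)^ii!$. By Faà di Bruno's formula, a partial derivative of $f(h)$ of order $i\le2n$ is at most
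$$
\tau^{-i}\prod_{\substack{S\subset\{1,\dots,i\}\\|S|\ge2}}\big(1+O(1)^{|S|}|S|!\,\tau^{|S|-1}\big)\le\tau^{-i}\exp\Big(\sum_{k\ge2}O(J)^k\tau^{k-1}\Big)=O(\tau^{-i}).
$$
Multiplication by a weight whose derivatives of order $i$ are bounded by $\Omega_0\,O(D)^ii!$ costs a further factor $O(\Omega_0)$, by Leibniz's rule.

These estimates apply to both operations in (1). For the check operation, the inner function is $\frac12\ln\frac{\cosh(z+z')}{\cosh(z-z')}$. Testing in one variable at a time gives, for $n+n'\le J$,
$$
\|\zeta\circledast\zeta'\|_{n+n'}+\|\zeta\boxtimes\zeta'\|_{n+n'}\le O(1)\|\zeta\|_n\|\zeta'\|_{n'}. \tag{19}
$$
Likewise, multiplication by $\Delta_{u_0}$ maps the norm on $\mathbb R$ boundedly to the norm on $[-\lambda,\lambda]$.

*2) Linear propagation.* Let $\mathcal L=T_t'(\nu_{j-1})\cdots T_t'(\nu_i)$ with $i<j\le D$. We claim that
$$
\|\mathcal L\zeta\|_n\lesssim\|\zeta\|_n\qquad(1\le n\le J). \tag{20}
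$$
Represent $f$ by $G=(1-u^2)^2f''(u)=f_{zz}+2uf_z$. Conversely, $f_z=\cosh^{-2}z\int_0^zG(s)\cosh^2s\,ds$, and the higher derivatives follow from $f_{zz}=G-2uf_z$. Hence the weighted $C^{2n}$ norm of $f-f(0)$ and the weighted $C^{2n-2}$ norm of $G$ are equivalent up to factors $\lesssim1$.

By iterating (13), the adjoint of $\mathcal L$ sends $G$ to a positive mixture of functions $\Omega(z)G(h(z))$. Here $h$ is a composition of real shifts and maps $z\mapsto\operatorname{artanh}(v\tanh z)$. Each of these maps is 1-Lipschitz on $\mathbb R$. Each also preserves the strip $|\operatorname{Im}z|<\pi/4$, which $\tanh$ maps onto the unit disk. Cauchy's estimates therefore give $|h^{(k)}|\le O(1)^kk!$ for $k\geq 1$.

The weight $\Omega$ is a constant times a product of $O(D)$ factors $\cosh^{\pm1}$, evaluated at intermediate values of this composition. Its logarithmic derivative is $O(D)$ on $|\operatorname{Im}z|<\pi/8$. Hence $|\Omega^{(k)}(z)|\le\Omega(z)O(D)^kk!$ on the real axis. By step 1), it suffices to show that the image $\tilde G$ of $G\equiv1$ satisfies $\sup\tilde G\lesssim1$.

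Let $\Phi$ be the even convex function with $G\equiv1$ and $\Phi(0)=0$. Then $0\le\Phi\le\lambda$ on $[0,u_0]$. By Lemma 2(1) and 2(3), $\mathcal L\Delta_{u_0}\preceq O(A)\nu_j$. Taylor's formula gives
$$
\int_0^\lambda\frac{u_0-u}{1-u^2}\,\tilde G(z)\,dz=\langle\mathcal L\Delta_{u_0},\Phi\rangle\lesssim1.
$$
The weight in this integral is at least $c\min(1,\lambda-z)$, and $\ln\tilde G$ is $O(D)$-Lipschitz. Thus $\sup\tilde G\lesssim1$, which proves (20).

*3) Derivatives in $t$.* Put
$$
S_j=\sum_{n=1}^J\frac{\Lambda^{2n}}{n!}\sup_t\|\partial_t^n\nu_j\|_n,\qquad S_0=0.
$$
Expand (4) to order $J$ around a fixed position. Write each Poisson density as its value at that position, which is a probability measure, multiplied by the convolution exponential of the centered increment of its intensity. By (19), these series obey the usual majorant rules, up to constant factors.

The Taylor series of $\nu_{j+1}$, without its constant term, is $T_t'(\nu_j)$ applied to that of $\nu_j$, plus a remainder. Each term of the remainder contains either a derivative of a coefficient of (4) or at least two derivatives of $\nu_j$ as factors. By (6) and (19), the majorant of the remainder is $\lesssim\Lambda^{-1}+S_j^2$, as long as $S_j\le\Lambda^{-1/2}$.

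Propagating each remainder by (20), we obtain
$$
S_{j+1}\lesssim\sum_{i\le j}(\Lambda^{-1}+S_i^2),
$$
uniformly in $j<D$. Since $D\lesssim1$, induction gives $S_j\le\eta$ for all $j\le D$. The same expansion bounds the corresponding majorants of $\mu(t)$, $\mathsf x_{e^\xi}$ and $\mathsf y_{b(t,\xi)}$ by $\eta$, uniformly for $\xi\le w$.

Finally, (2) and (5) give
$$
k_v=-\frac{e^\xi}{H_0}H(\mathsf x_{e^\xi}\circledast\nu^\circ),\qquad k_c=(\partial_\xi b)\,H(\mathsf y_b\boxtimes\mu-|\mu|\mathsf y_b).
$$
The entropy is the pairing with $(\ln(2\cosh z)-z\tanh z)/\ln2$. This function is bounded and analytic in a fixed strip, so its test norms are $O(1)$. Since $[\![\partial_\xi b]\!]\lesssim e^{\xi/2}$, the lemma follows from (19).

For a BEC, use total variation for all the norms. Then (19) is immediate. Also, $\zeta^\circ$ is a multiple of $\Delta_1-\Delta_0$, so (20) follows from Lemma 2(1) and 2(3). Step 3) is unchanged. ∎
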